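\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Globally Optimal Training of Wide Quantum Recurrent Embedding\\ Neural Networks with a Small Penalty}
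\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trainability of a quantum neural network is usually certified by a lower bound on the gradient variance at initialization, which does not say where training ends. We prove global training guarantees for the quantum recurrent embedding neural network (QRENN) of Jing et al. We assume that its layers are arbitrary unitaries on a sufficiently wide processing register and that the loss is smooth and convex in the outcome probabilities. Once a small logarithmic penalty is added, every approximate second-order stationary point is within $\epsilon$ of the best quantum strategy that makes the same $T$ queries with unlimited memory. Noisy gradient descent with finitely many shots finds such a point, with high probability, from every initialization. For binary classification with one control qubit, $O(\log(DT))$ processing qubits suffice, and the number of circuit runs is polynomial in $T$, $D$, $1/\epsilon$ and the sample size, whatever the number of data qubits. Here $D$ counts the products of data unitaries that the circuit can form, modulo known relations shared by all data. It is polynomial in $T$ for a fixed number of commuting Hamiltonians and at most $2^T$ for arbitrary non-commuting data. For one Hamiltonian and the original rank-one control, $\lceil\log_2(T+2)\rceil+1$ qubits suffice, although the unpenalized loss can have barren plateaus and spurious local minima. With a slightly perturbed input during training, the general theorem also shows that variational query algorithms reach the optimal $T$-query error up to $\epsilon$, in time polynomial in $T$, $1/\epsilon$ and the size of the truth table.
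\end{abstract}

\tableofcontents

\section{Introduction}
Many quantum algorithms alternate between calls to an input and operations that do not depend on it. Making those operations trainable turns algorithm design into a learning problem. Data re-uploading circuits~\cite{perez}, variational query algorithms~\cite{wu} and parameterized quantum combs~\cite{mo} all follow this plan. So does the \textit{quantum recurrent embedding neural network} (QRENN) of Jing, Huang, Shi, Zhang and Wang~\cite{qrenn}, in which a small trainable register repeatedly controls the evolution of a large data register.

Whether such models can be trained is mostly studied through \textit{barren plateaus}~\cite{mcclean}. The dynamical Lie algebra determines the gradient variance of well-mixed circuits~\cite{fontana,ragone}. Ref.~\cite{qrenn} uses this theory to argue that QRENN is trainable, assuming a design property and a large overlap between the probe state and the eigenspaces of the data. Large initial gradients, however, do not imply successful training. Models without barren plateaus can be full of poor local minima~\cite{anschuetz}, and training is NP-hard in general~\cite{bittel}.

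Guarantees on the outcome of training are available in several special regimes. Overparameterization results ask for a number of parameters that grows with the dimension of the Lie algebra or of the Hilbert space~\cite{larocca,you}. For QRENN both dimensions are typically exponential. Other results concern nearly linear dynamics~\cite{girardi} or a single trainable unitary~\cite{autonomous}. For symmetric quantum signal processing, the landscape is strongly convex near a special starting point when the target is small~\cite{wdl}. Poppel et al.~\cite{poppel} explain why single-qubit re-uploading stalls from random starts, and discuss a convergence theorem of Wang and Liu for sparse samples. For a recent multivariate model, convergence to zero loss is proved under a condition on the Jacobian along the whole trajectory~\cite{mqsp}. Wu et al.~\cite{wu} observe that variational query algorithms usually reach the optimum, and note that nothing ensures this. We know of no earlier polynomial-time guarantee for these recurrent models that covers all training sets and all initializations.

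In this work, we give such a guarantee for smooth convex losses, at the price of a small penalty and a processing register with logarithmically many fully controlled qubits. The penalty rewards entropy in the memory of the circuit at every slot. Theorem~\ref{thm:general} shows that all approximate second-order stationary points of the penalized loss are then nearly optimal, even in comparison with circuits of unlimited width. It requires the data to be described by a $D$-dimensional space, every direction of which some strategy can populate with weight at least $\sigma$. All its parameters are polynomial in $D$ and $1/\sigma$. For QRENN with a control qubit, such a description comes from the algebraic relations among the data unitaries, and no design or overlap assumption is needed. Theorem~\ref{thm:rankone} treats the rank-one control of Ref.~\cite{qrenn} for a single Hamiltonian. It needs fewer qubits, and its penalty involves just one matrix element of each layer.

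We apply these theorems to supervised learning on Hamiltonians (Corollary~\ref{cor:ham}). There the cost of training is polynomial in the depth when each datum consists of a fixed number of commuting Hamiltonians. We also apply them to arbitrary explicitly given oracles (Corollary~\ref{cor:query}), where gradient descent finds nearly optimal quantum query algorithms in time polynomial in the size of the explicit description. Proposition~\ref{prop:obstruction} shows that the landscape guarantee fails without a penalty.

The proofs build on several known ideas. Quantum strategies form the feasible set of a semidefinite program~\cite{kw,bss,combs}. Spare dimensions turn second-order conditions on a factor into first-order conditions on its Gram matrix~\cite{bm,journee}. Logarithmic barriers come from interior-point methods~\cite{nn}. The closest classical precedents are policy gradient with a logarithmic barrier and an exploratory start distribution~\cite{agarwal}, and maximum-entropy exploration~\cite{hazan}. The difficulty here is depth: the map from $T$ layers to Gram matrices can be exponentially ill-conditioned, or singular. Our main technical contribution is to show that stationarity of the penalized loss itself removes this obstacle, with no loss accumulating from slot to slot.

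\section{Preliminaries}
\paragraph{Quantum recurrent embedding neural networks.}
The processing register has dimension $d=2^m$ and starts in a unit vector $c$. A datum $x$ supplies a probe state $\varrho_x$ and unitaries $U_1(x),\dots,U_T(x)$ on $n$ data qubits. The circuit is
\begin{equation}\label{eq:qrenn}
W_TO_T(x)W_{T-1}\cdots O_1(x)W_0,\qquad O_t(x)=\Pi\ox U_t(x)+(I-\Pi)\ox I .
\end{equation}
The layers $W=(W_0,\dots,W_T)$ range over all unitaries on the processing register, and each compiles into $O(d^2)$ two-qubit gates. The control $\Pi$ is a projector. Ref.~\cite{qrenn} mainly uses the \textit{rank-one control} $\Pi=cc^\dg$, and introduces general projectors in its appendix. A different pure input can be absorbed into $W_0$. A projective measurement $\{M_y\}$ on the processing register returns the label $y$ with probability $p_y(x)$.

\paragraph{Losses.}
A training set $\{(x_q,y_q)\}_{q=1}^Q$ gives a table of probabilities $p=(p_y(x_q))$. We call $\cL=\ell(p)$ \textit{admissible} if $\ell$ is $C^3$ near the set of such tables, and on that set it is convex, takes values in $[0,1]$, and has its first three derivatives bounded by $1$ for the norm $\max_q\sum_y|p_y(x_q)|$. Any smooth convex loss becomes admissible after an affine rescaling. In statements about running time, $\nabla\ell$ is assumed to be efficiently computable. The loss of Ref.~\cite{qrenn} is the admissible loss
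\begin{equation}\label{eq:error}
\cL=1-\frac1Q\sum_q p_{y_q}(x_q).
\end{equation}

\paragraph{Quantum strategies.}
A \textit{strategy}, or comb~\cite{combs}, uses the slots $O_1,\dots,O_T$ once each and in this order. It may apply arbitrary channels to the processing register and an unlimited additional memory, and it may end with any measurement on them. It has no other access to the data register. We write $\cL^\star$ for the least loss of any strategy.

\paragraph{Stationary points.}
For anti-Hermitian $A=(A_0,\dots,A_T)$, put $\|A\|^2=\sum_t\|A_t\|_F^2$ and $e^AW=(e^{A_t}W_t)_t$. For a function $F$ of the layers, let $F_W(A)=F(e^AW)$ and $\nabla F(W)=\nabla F_W(0)$.
\begin{definition}[Approximate stationarity]
The point $W$ is $\gamma$-stationary for $F$ if $\|\nabla F_W(0)\|\le\gamma$ and $\nabla^2F_W(0)\succeq-\gamma I$.
\end{definition}
This includes all local minima, and also all points where the first two derivatives are too small to be measured.

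\section{Supervised Learning with Recurrent Circuits}
\subsection{Obstructions to unpenalized training}
Even a perfectly separable training set with eigenvector probes can obstruct local search.
\begin{proposition}\label{prop:obstruction}
Let $T\ge2$, and use two labels and the loss~\eqref{eq:error}. For $j=1,\dots,2T$, let datum $j$ have label $j\bmod2$ and $U_t=e^{iH_j}$ in every slot, with the probe an eigenvector of $H_j$ of eigenvalue $\pi j/T$. Then $\cL^\star=0$, and the following hold.
\begin{enumerate}
\item[(a)] For independent Haar-random layers, the derivative of $\cL$ along any Pauli generator of any layer has second moment at most $16(\operatorname{rank}\Pi/d)^T$.
\item[(b)] Suppose that $\Pi=cc^\dg$, $M_0\neq0$, $\operatorname{rank}M_1\ge T$, and each datum with label $0$ is listed twice. Then $\cL$ has a local minimum of value $1/3$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:obstruction}. Part (a) shows that variance bounds for single samples need not pass to the total loss, because the samples can cancel one another. Part (b) shows that increasing the width does not remove all traps.

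\subsection{Recurrent circuits}
We separate the part of the processing register that meets the data from the part that only stores information. Everything outside the processing register is placed in an environment.
\begin{definition}[Recurrent circuit]
The processing register is $\cM\ox\cI$, with a memory $\cM$ and an interface $\cI$ of dimension $a$. We are given spaces $\cE_0,\dots,\cE_T$ of dimension at most $D$, isometries $O_t:\cI\ox\cE_{t-1}\to\cI\ox\cE_t$, and a unit vector $\phi_{\rm in}\in\cM\ox\cI\ox\cE_0$. The layers generate
\[
\phi_0=W_0\phi_{\rm in},\qquad \phi_t=W_tO_t\phi_{t-1},\qquad \rho_t=\tr_{\cM}\phi_t\phi_t^\dg .
\]
The table $p$ is a given linear function of $\rho_T$, and it is a table of probabilities for every strategy.
\end{definition}
The environment may be much smaller than the physical data register. In Section~\ref{sec:ham} it records only which product of data unitaries has been applied.

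\subsection{Convex structure and the penalty}
Operations on the processing side do not change the marginal on the environment. Every strategy therefore produces a tuple $\rho=(\rho_0,\dots,\rho_T)$ in the convex set $\cS$ defined by
\begin{equation}\label{eq:sdp}
\rho_t\succeq0,\qquad \tr_\cI\rho_0=\tr_{\cM\cI}\phi_{\rm in}\phi_{\rm in}^\dg,\qquad \tr_\cI\rho_t=\tr_\cI O_t\rho_{t-1}O_t^\dg .
\end{equation}
Conversely, every element of $\cS$ comes from a strategy, by the unitary equivalence of purifications~\cite{kw}. Hence $\cL^\star=\min_{\cS}\cL$.
\begin{definition}[Reachability]
The circuit is $\sigma$-reachable if, for each $t$, some $\rho^\circ\in\cS$ has $\rho^\circ_t\succeq\sigma I$.
\end{definition}
This is a property of the slots and the input, and does not involve the current layers. We will verify it with inverse-polynomial $\sigma$ in each application. The penalty is
\begin{equation}\label{eq:penalty}
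\cR(W)=-\sum_{t=0}^T\log\det(I+\rho_t/\eta).
\end{equation}
Since $\rho_t$ and the reduced state of $\cM$ have the same nonzero spectrum, $\cR$ favors a mixed memory.

\section{Absence of Traps in Penalized Recurrent Circuits}
Our main result holds on the entire parameter space and puts no commutativity condition on the slots.
\begin{tcolorbox}
\begin{theorem}\label{thm:general}
Consider a $\sigma$-reachable recurrent circuit with $\dim\cM>(T+1)(aD)^2$ and an admissible loss. For $0<\epsilon\le1$, set
\[
\kappa=\frac{\epsilon}{2(T+1)aD},\qquad \eta=\frac{\kappa\sigma}{4},\qquad \gamma=\frac{\epsilon(\eta\sigma)^{3/2}}{6\sqrt{T+1}} .
\]
Then every $\gamma$-stationary point $W$ of $\cL+\kappa\cR$ satisfies $\cL(W)\le\cL^\star+\epsilon$.
\end{theorem}
\end{tcolorbox}
The penalty is uniformly small, since $|\kappa\cR|\le\frac\epsilon2\log(1+1/\eta)$. The proof is in Appendix~\ref{app:general} and runs by induction over the slots. Suppose that $\rho_0,\dots,\rho_{t-1}\succeq\eta I$. A first-order change of the early layers can then mix in any competing strategy up to time $t$. A second-order change of $W_t$ moves the competitor's state into memory directions that never interfere with the existing state. Together these changes move $\rho$ toward a strategy that agrees with the competitor through time $t$. The loss can rise at rate at most $1$ in this direction, while an eigenvalue of $\rho_t$ below $\eta$ would make the penalty fall faster. Stationarity therefore forces $\rho_t\succeq\eta I$, with the same $\eta$. At $t=T$ the same direction gives optimality.

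The rank-one control does not factor into an interface and a memory, so Theorem~\ref{thm:general} does not apply to it. For a single Hamiltonian, a different argument works with the simpler penalty
\begin{equation}\label{eq:penalty1}
\cR_1(W)=-\sum_{t=0}^{T-1}(T-t)\log\big(1+|c^\dg W_tc|^2/\eta\big).
\end{equation}
\begin{tcolorbox}
\begin{theorem}\label{thm:rankone}
Consider the QRENN~\eqref{eq:qrenn} with $\Pi=cc^\dg$ and $U_t(x)=e^{iH_x}$ for all $t$. Let the Hamiltonians and probes be arbitrary, let the loss be admissible, and suppose that every $M_y$ has rank at least $T+2$. For $0<\epsilon\le1$, set
\[
\kappa=\frac{\epsilon}{T+1},\qquad \eta=\frac{\kappa^2}{52T},\qquad \gamma=\frac{\kappa}{20(T+1)^{3/2}} .
\]
Then every $\gamma$-stationary point $W$ of $\cL+\kappa\cR_1$ satisfies $\cL(W)\le\cL^\star+\epsilon$.
\end{theorem}
\end{tcolorbox}
For the readout $(I\pm Z^{\ox m})/2$ of Ref.~\cite{qrenn}, the rank condition holds with $m=\lceil\log_2(T+2)\rceil+1$. The penalty favors layers that keep $c$ in place. It is a weighted, smoothed logarithm of the weight of the path that queries in every slot. The importance of such paths for single-qubit circuits was identified in Refs.~\cite{wdl,poppel}.

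The proof is in Appendix~\ref{app:rankone}. The internal amplitudes of a competitor are a triangular transform $R$ of the current ones. Moving toward the competitor costs a factor $\|R\|_F^2$, which could be exponentially large. The penalty, however, decreases at a rate proportional to the same $\|R\|_F^2$, and this absorbs the cost.

\subsection{Convergence of noisy gradient descent}
We train in epochs. Each epoch begins with a kick $W\leftarrow e^{\xi}W$, where $\xi$ is uniform on the sphere $\|\xi\|=r$. It continues with $J$ steps $W\leftarrow e^{-h\hat g}W$, where $\hat g$ is any estimate with $\|\hat g-\nabla F(W)\|\le r^2$. We run $\lceil r^{-2}\rceil$ epochs and output the starting point of a uniformly random one.
\begin{proposition}\label{prop:gd}
Let $\Lambda\ge1$ and $0<\gamma,\delta\le1$. Suppose that $\max F-\min F\le\Lambda$, and that the first three derivatives of every $F_W$ are bounded by $\Lambda$ on the unit ball. With $h=1/(2\Lambda)$, there are $J$ and $1/r$ polynomial in $\Lambda,d,T,1/\gamma,1/\delta$ for which the output is $\gamma$-stationary with probability at least $1-\delta$, from every initial point.
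\end{proposition}
This is a variant of known results on escaping saddle points~\cite{ge,cb}. We prove it in Appendix~\ref{app:gd} in order to cover the errors caused by finitely many shots.

\section{Applications in Quantum Supervised Learning}
In this section $a$ and $d$ are powers of two. The \textit{cost} of training is the number of circuit runs plus the number of classical arithmetic operations. The proofs are in Appendix~\ref{app:apps}.

\subsection{Supervised learning on Hamiltonians}\label{sec:ham}
Fix elements $g_1,\dots,g_T$ of a group $\Gamma$. We say that the data \textit{obey} $\Gamma$ if each datum has $U_t(x)=\pi_x(g_t)$ for some unitary representation $\pi_x$, which the learner need not know. The products available to the circuit are
\[
\cW_0=\{1\},\qquad \cW_t=\cW_{t-1}\cup g_t\cW_{t-1},\qquad D=|\cW_T| .
\]
The learner is given these sets and the multiplication maps between them. If each slot uses one of $k$ commuting evolutions, then $\Gamma=\mathbb Z^k$ and $D\le(T+1)^k$. If each slot uses one of two unitaries whose group commutator commutes with both, then $D\le(T+1)^4$. All data obey the free group, for which $D=2^T$.
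\begin{corollary}\label{cor:ham}
Consider a QRENN with an admissible loss in either of the following settings.
\begin{enumerate}
\item[(a)] The data obey $\Gamma$. The projectors $\Pi\ne0,I$ and $M_y\ne0$ act on an interface of dimension $a$, and $d$ is the least power of two above $(T+1)a^3D^2$.
\item[(b)] The assumptions of Theorem~\ref{thm:rankone} hold.
\end{enumerate}
There is a penalty, independent of the training set, for which noisy gradient descent from any initialization returns $W$ with $\cL(W)\le\cL^\star+\epsilon$ with probability at least $1-\delta$. Its cost is $\poly(d,T,Q,1/\epsilon,1/\delta)$, independently of $n$.
\end{corollary}
Binary classification with one control qubit has $a=2$. For the loss~\eqref{eq:error} and independent, identically distributed samples, the expected test error in (a) exceeds that of the best strategy by at most $\epsilon+\delta+2D\sqrt{a/Q}$. The network has only $(T+1)d^2$ parameters. By comparison, the Lie algebra computed in Ref.~\cite{qrenn} has dimension at least $2^n$ when the Hamiltonian has simple spectrum.

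\subsection{Learning optimal query algorithms}
Next, let datum $x_q$ supply a pure probe $\varphi_q$ and arbitrary unitaries $O_t(x_q)$ on $\cI\ox\CC^{2^n}$, all given explicitly. The case $n=0$ contains the standard query model, as well as data re-uploading with any number of classical features. Put $D=Q2^n$. During training only, we start sample $q$ in the state
\begin{equation}\label{eq:dither}
\sqrt{1-\beta}\;c\ox\varphi_q+\sqrt{\beta\,2^{-n}}\sum_{i=1}^{2^n}c_{q,i}\ox|i\rangle,
\end{equation}
where $c$ and the $c_{q,i}$ are orthonormal vectors in the processing register.
\begin{corollary}\label{cor:query}
Let the projectors $M_y\ne0$ act on $\cI$, and let $d$ be the least power of two above $(T+1)a^3D^2$. Let $\cL$ be admissible, or be the worst-case error $\max_q(1-p_{y_q}(x_q))$, which is smoothed during training. For suitable inverse-polynomial $\beta,\kappa,\eta$, noisy gradient descent with the input~\eqref{eq:dither} and the penalty~\eqref{eq:penalty} has the following guarantee. From any initialization, with probability at least $1-\delta$, it returns layers whose loss on the unperturbed input is at most $\cL^\star+\epsilon$. Its cost is $\poly(a,D,T,1/\epsilon,1/\delta)$.
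\end{corollary}
In particular, take any Boolean function defined on $Q$ inputs of $k$ bits. A variational $T$-query algorithm on $O(\log(QkT))$ qubits can be trained to within $\epsilon$ of the least worst-case error of all $T$-query quantum algorithms, at cost polynomial in $Q$, $k$, $T$ and $1/\epsilon$. This provides, for a penalized version of the method of Ref.~\cite{wu}, the convergence guarantee that was missing there.

\section{Concluding Remarks and Discussion}
We have shown that a small penalty makes wide recurrent embedding circuits globally trainable for smooth convex losses. Wherever the loss is more than $\epsilon$ above the optimum, the penalized landscape has a gradient or a negative curvature of inverse-polynomial size. The trained circuit competes with all strategies of the same depth, so the guarantee costs no additional queries per run.

The results concern local search in the circuit parameters. The same optimum can be found by solving the convex program~\eqref{eq:sdp}. In Corollary~\ref{cor:ham} this requires the moments $\tr[\varrho_x\pi_x(u^{-1}u')]$ for $u,u'\in\cW_T$. Estimating even one of them is BQP-hard when the data unitaries are general circuits. Once they have been measured, the loss can be evaluated classically in time polynomial in $d$, $D$, $T$ and $Q$. Our results are thus consistent with the link between trainability and simulation after data acquisition proposed in Ref.~\cite{cerezo}.

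Several questions remain. We update full unitary layers, and have not analyzed the angles of a fixed gate template or the effect of hardware noise. The exponents in our running times are large. It is open whether a constant number of processing qubits, as in the experiments of Ref.~\cite{qrenn}, admits the same guarantee. It would also be useful to replace $D$ by an effective dimension of the data, since $D$ is exponential in $T$ for unrelated unitaries on many qubits.

\begin{thebibliography}{99}\small
\bibitem{perez} A. P\'erez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre. Data re-uploading for a universal quantum classifier. \textit{Quantum} 4, 226 (2020).
\bibitem{wu} Z. Wu, S.-Y. Hou, C. Zhang, L. Li, and B. Zeng. Variational learning algorithms for quantum query complexity. arXiv:2205.07449.
\bibitem{mo} Y. Mo et al. Parameterized quantum comb and simpler circuits for reversing unknown qubit-unitary operations. arXiv:2403.03761.
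\bibitem{qrenn} M. Jing, E. Huang, X. Shi, S. Zhang, and X. Wang. Quantum recurrent embedding neural network. arXiv:2506.13185.
\bibitem{mcclean} J. R. McClean et al. Barren plateaus in quantum neural network training landscapes. \textit{Nat. Commun.} 9, 4812 (2018).
\bibitem{fontana} E. Fontana et al. Characterizing barren plateaus in quantum ans\"atze with the adjoint representation. \textit{Nat. Commun.} 15, 7171 (2024).
\bibitem{ragone} M. Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. \textit{Nat. Commun.} 15, 7172 (2024).
\bibitem{anschuetz} E. R. Anschuetz and B. T. Kiani. Quantum variational algorithms are swamped with traps. \textit{Nat. Commun.} 13, 7760 (2022).
\bibitem{bittel} L. Bittel and M. Kliesch. Training variational quantum algorithms is NP-hard. \textit{Phys. Rev. Lett.} 127, 120502 (2021).
\bibitem{larocca} M. Larocca et al. Theory of overparametrization in quantum neural networks. \textit{Nat. Comput. Sci.} 3, 542 (2023).
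\bibitem{you} X. You, S. Chakrabarti, B. Chen, and X. Wu. Analyzing convergence in quantum neural networks: deviations from neural tangent kernels. arXiv:2303.14844.
\bibitem{girardi} F. Girardi and G. De Palma. Trained quantum neural networks are Gaussian processes. arXiv:2402.08726.
\bibitem{autonomous} K. Srimahajariyapong et al. Autonomous quantum machine learning via Riemannian gradient-based optimization. arXiv:2611.27815.
\bibitem{wdl} J. Wang, Y. Dong, and L. Lin. On the energy landscape of symmetric quantum signal processing. \textit{Quantum} 6, 850 (2022).
\bibitem{poppel} M. Poppel et al. Same spectrum, different fate: trainability of single-qubit re-uploading circuits through the lens of quantum signal processing. arXiv:2610.21778.
\bibitem{mqsp} M. Jing, X. Wang, Z. Yu, and L. Zhang. Multivariate quantum signal processing with optimal query complexity. arXiv:2610.03393.
\bibitem{kw} A. Kitaev and J. Watrous. Parallelization, amplification, and exponential time simulation of quantum interactive proof systems. \textit{STOC} (2000).
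\bibitem{bss} H. Barnum, M. Saks, and M. Szegedy. Quantum query complexity and semi-definite programming. \textit{CCC} (2003).
\bibitem{combs} G. Chiribella, G. M. D'Ariano, and P. Perinotti. Quantum circuit architecture. \textit{Phys. Rev. Lett.} 101, 060401 (2008).
\bibitem{bm} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \textit{Math. Program.} 95, 329 (2003).
\bibitem{journee} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \textit{SIAM J. Optim.} 20, 2327 (2010).
\bibitem{nn} Y. Nesterov and A. Nemirovskii. \textit{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM (1994).
\bibitem{agarwal} A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \textit{J. Mach. Learn. Res.} 22 (2021).
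\bibitem{hazan} E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. \textit{ICML} (2019).
\bibitem{ge} R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. \textit{COLT} (2015).
\bibitem{cb} C. Criscitiello and N. Boumal. Efficiently escaping saddle points on manifolds. \textit{NeurIPS} (2019).
\bibitem{cerezo} M. Cerezo et al. Does provable absence of barren plateaus imply classical simulability? arXiv:2312.09121.
\bibitem{vaid} P. P. Vaidyanathan. \textit{Multirate Systems and Filter Banks}. Prentice Hall (1993).
\bibitem{gqsp} D. Motlagh and N. Wiebe. Generalized quantum signal processing. \textit{PRX Quantum} 5, 020368 (2024).
\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
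\begin{center}\Large\textbf{Appendix}\end{center}

\section{Absence of Traps for General Slots}\label{app:general}
\subsection{Local operators on a purification}
We begin with elementary consequences of the Schmidt decomposition.
\begin{lemma}\label{lem:schmidt}
Let $\phi\in\cH_1\ox\cH_2$ be a unit vector with $\tr_1\phi\phi^\dg\succeq\lambda I$, where $\lambda>0$. Let $P$ project onto the support of its marginal on $\cH_1$. All operators $K,C,A$ below act on $\cH_1$.
\begin{enumerate}
\item[(i)] For every state $\tau$ on $\cH_2$, there is $K\succeq0$ with $\tr_1(K\phi\phi^\dg)=\tau$ and $\tr K\le1/\lambda$.
\item[(ii)] For every vector $\zeta$, there is a unique $C=CP$ with $C\phi=\zeta$. It satisfies $\|C\|_F^2\le\|\zeta\|^2/\lambda$, and its range is the support of $\tr_2\zeta\zeta^\dg$.
\item[(iii)] If $\tr_1(\zeta\phi^\dg+\phi\zeta^\dg)=0$, there is an anti-Hermitian $A$ with $A\phi=\zeta$ and $\|A\|_F^2\le2\|\zeta\|^2/\lambda$.
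\end{enumerate}
\end{lemma}
\begin{proof}
Write $\phi=\sum_i\sqrt{\lambda_i}\,x_i\ox y_i$, where $\lambda_i\ge\lambda$, the $x_i$ are orthonormal, and the $y_i$ form an orthonormal basis of $\cH_2$. For (i), take $K=\sum_{ij}(y_i^\dg\tau y_j)(\lambda_i\lambda_j)^{-1/2}x_jx_i^\dg$. For (ii), write $\zeta=\sum_i\zeta_i\ox y_i$ and take $C=\sum_i\lambda_i^{-1/2}\zeta_ix_i^\dg$. The hypothesis of (iii) says that $PCP$ is anti-Hermitian for this $C$. Then $A=PCP+(I-P)C-C^\dg(I-P)$ has the required properties.
\end{proof}

\subsection{Splicing a competitor into the circuit}
Fix the assumptions of Theorem~\ref{thm:general} and a $\gamma$-stationary point $W$. The objective $F=\cL+\kappa\cR$ is a function of the tuple $\rho$. Let $\cD$ be its differential at the current tuple, a linear functional on tuples of Hermitian matrices.
\begin{lemma}\label{lem:splice}
Let $0\le t\le T$, and suppose that $\rho_s\succeq\eta I$ for all $s<t$. For every $\rho^*\in\cS$ there is $\tilde\rho\in\cS$ with $\tilde\rho_s=\rho^*_s$ for all $s\le t$ and $\cD(\tilde\rho-\rho)\ge-\epsilon/2$.
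\end{lemma}
\begin{proof}
Write $\tau_s=\tr_\cI\rho_s$, and similarly for other tuples. Put $\lambda=\eta\sigma\le1$. We first check that
\begin{equation}\label{eq:marginal}
\tau_s\succeq\lambda I\qquad(s\le t).
\end{equation}
Choose $\rho^\circ\in\cS$ with $\rho_s^\circ\succeq\sigma I$, so that $\tau^\circ_s\succeq\sigma I$. If $s=0$, then $\tau_0=\tau_0^\circ$. If $s\geq1$, then $\rho_{s-1}\succeq\eta I\succeq\eta\rho^\circ_{s-1}$, and~\eqref{eq:sdp} gives $\tau_s\succeq\eta\tau_s^\circ$. This proves~\eqref{eq:marginal}.

Let $\Phi=\phi_t\phi_t^\dg$. For $s\ge t$, let $\cC_s$ be the channel that applies $W_sO_s\cdots W_{t+1}O_{t+1}$ and traces out $\cM$. Thus $\cC_t=\tr_\cM$ and $\rho_s=\cC_s(\Phi)$.

\textit{Second-order moves.} Write $\rho_t^*=\sum_jb_jb_j^\dg$ with $b_j\ne0$. For each $j$, the conditions
\begin{equation}\label{eq:fresh}
\cC_s\big((e_j\ox b_j)\phi_t^\dg\big)=0\qquad(s=t,\dots,T)
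\end{equation}
are at most $(T+1)(aD)^2$ homogeneous linear equations for $e_j\in\cM$. By the assumption on $\dim\cM$, they have a unit solution. The equation for $s=t$ gives $(e_j^\dg\ox I)\phi_t=0$. Hence $e_j\ox\cI$ is orthogonal to the support of the marginal of $\phi_t$ on $\cM\ox\cI$.

Apply Lemma~\ref{lem:schmidt}(ii) with $\cH_1=\cM\ox\cI$ to obtain $C_j$ with $C_j\phi_t=e_j\ox b_j$. Its range lies in $e_j\ox\cI$, so $C_j^2=0$ and $C_j^\dg\phi_t=0$. Replacing $W_t$ by $e^{\theta(C_j-C_j^\dg)}W_t$ therefore changes $\phi_t$ to
\[
\phi_t+\theta\,e_j\ox b_j-\tfrac12\theta^2C_j^\dg C_j\phi_t+O(\theta^3).
\]
By~\eqref{eq:fresh}, no $\rho_s$ changes to first order. The tuple becomes $\rho+\theta^2E^{(j)}+O(\theta^3)$, where
\[
E^{(j)}_s=0\quad(s<t),\qquad E^{(j)}_s=\cC_s\big(C_j\Phi C_j^\dg-\tfrac12\{C_j^\dg C_j,\Phi\}\big)\quad(s\ge t).
\]
The Hessian condition gives $2\cD(E^{(j)})\ge-\gamma\|C_j-C_j^\dg\|_F^2=-2\gamma\|C_j\|_F^2$. Set $K_t=\sum_jC_j^\dg C_j$ and $\omega=\sum_jC_j\Phi C_j^\dg$. Since $\sum_j\|b_j\|^2=1$, we have
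\begin{equation}\label{eq:second}
\tr_\cM\omega=\rho_t^*,\qquad \tr_{\cM\cI}(K_t\Phi)=\tau_t^*,\qquad \tr K_t\le\frac1\lambda,\qquad \sum_j\cD(E^{(j)})\ge-\frac\gamma\lambda .
\end{equation}

\textit{A first-order move.} For $s<t$, Lemma~\ref{lem:schmidt}(i) with $\cH_1=\cM$ gives $K_s\succeq0$ on $\cM$ with $\tr_\cM(K_s\phi_s\phi_s^\dg)=\rho_s^*$ and $\|K_s\|\le1/\eta\le1/\lambda$. For $s\le t$ define
\[
\xi_s=\tfrac12(K_s-I)\phi_s,\qquad \zeta_0=\xi_0,\qquad \zeta_s=\xi_s-W_sO_s\xi_{s-1}\quad(s\geq1).
\]
Then $\|\xi_s\|\le1/(2\lambda)$ and $\|\zeta_s\|\le1/\lambda$. By construction,
\[
\tr_\cM(\xi_s\phi_s^\dg+\phi_s\xi_s^\dg)=\rho^*_s-\rho_s\quad(s<t),\qquad
\tr_{\cM\cI}(\xi_s\phi_s^\dg+\phi_s\xi_s^\dg)=\tau^*_s-\tau_s\quad(s\le t).
\]
For $1\le s\le t$, the constraints~\eqref{eq:sdp} now give
\[
\tr_{\cM\cI}(\zeta_s\phi_s^\dg+\phi_s\zeta_s^\dg)=\tau_s^*-\tau_s-\tr_\cI O_s(\rho_{s-1}^*-\rho_{s-1})O_s^\dg=0 .
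\]
The left side also vanishes for $s=0$, because $\tau_0^*=\tau_0$. By~\eqref{eq:marginal} and Lemma~\ref{lem:schmidt}(iii), there are anti-Hermitian $A_s$ on $\cM\ox\cI$ with $A_s\phi_s=\zeta_s$ and $\|A_s\|_F^2\le2\lambda^{-3}$. Put $A_s=0$ for $s>t$.

Along $e^{\theta A}W$ we have $\dot\phi_0=A_0\phi_0$ and $\dot\phi_s=A_s\phi_s+W_sO_s\dot\phi_{s-1}$ at $\theta=0$. Hence $\dot\phi_s=\xi_s$ for $s\le t$, and
\[
\dot\rho_s=\rho_s^*-\rho_s\quad(s<t),\qquad \dot\rho_s=\cC_s\big(\tfrac12\{K_t,\Phi\}\big)-\rho_s\quad(s\ge t).
\]
The gradient condition gives $\cD(\dot\rho)\ge-\gamma\sqrt{2(T+1)}\,\lambda^{-3/2}$.

\textit{The sum.} The anticommutators cancel, so $\dot\rho+\sum_jE^{(j)}=\tilde\rho-\rho$, where $\tilde\rho_s=\rho_s^*$ for $s<t$ and $\tilde\rho_s=\cC_s(\omega)$ for $s\ge t$. By~\eqref{eq:second}, $\tilde\rho_t=\rho_t^*$ as well. The tuple $\tilde\rho$ satisfies~\eqref{eq:sdp} through time $t$ because $\rho^*$ does. It satisfies~\eqref{eq:sdp} afterwards because it is generated by running the circuit on the state $\omega$. Finally,
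\[
\cD(\tilde\rho-\rho)\ge-3\gamma\sqrt{T+1}\,\lambda^{-3/2}=-\epsilon/2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Let $\tilde\rho\in\cS$. We use convexity of $\cL$ on $\cS$, differentiate~\eqref{eq:penalty}, and note that $\tr[(\rho_s+\eta I)^{-1}\rho_s]\le aD$. This gives
\[
\cD(\tilde\rho-\rho)\le\cL(\tilde\rho)-\cL(\rho)+\kappa(T+1)aD-\kappa\sum_{s=0}^T\tr\big[(\rho_s+\eta I)^{-1}\tilde\rho_s\big].
\]
Each trace in the sum is nonnegative, and $\kappa(T+1)aD=\epsilon/2$. Whenever Lemma~\ref{lem:splice} applies at time $t$, we therefore have
\begin{equation}\label{eq:master}
\cL(\rho)+\kappa\tr\big[(\rho_t+\eta I)^{-1}\rho_t^*\big]\le\cL(\tilde\rho)+\epsilon .
\end{equation}

We prove by induction that $\rho_t\succeq\eta I$ for all $t$. Assume this for all $s<t$, which is vacuous for $t=0$. Choose $\rho^*\in\cS$ with $\rho_t^*\succeq\sigma I$. Since $0\le\cL\le1$, Eq.~\eqref{eq:master} gives $\kappa\sigma\tr(\rho_t+\eta I)^{-1}\le2$. Thus $\rho_t+\eta I\succeq(\kappa\sigma/2)I=2\eta I$, which completes the induction.

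Now apply~\eqref{eq:master} with $t=T$ and an optimal $\rho^*$. In this case $\tilde\rho=\rho^*$, so $\cL(\rho)\le\cL^\star+\epsilon$.\qed

\section{QRENN with Rank-One Control and a Fixed Hamiltonian}\label{app:rankone}
\subsection{Gram matrix representation}
Let $P_t=W_T\cdots W_t$ and $v_t=P_tc$ for $0\le t\le T$. On an eigenvector of $e^{iH_x}$ with eigenvalue $z$, the processing register ends in the state
\begin{equation}\label{eq:psi}
\psi(z)=\big(I+(z-1)v_Tv_T^\dg\big)\cdots\big(I+(z-1)v_1v_1^\dg\big)v_0=\sum_{j=0}^Tz^j\psi_j .
\end{equation}
Hence $p_y(x)=\int f_y\,d\mu_x$, where $f_y=\psi^\dg M_y\psi$ and $\mu_x$ is the spectral measure of $e^{iH_x}$ in the probe state. Every tuple of unit vectors $v_0,\dots,v_T$ arises from some layers. The next lemma is a known factorization argument~\cite{vaid,gqsp}.
\begin{lemma}\label{lem:express}
If $d\geq2$ and all $M_y\ne0$, then $\min_W\cL(W)=\cL^\star$.
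\end{lemma}
\begin{proof}
After purification, any strategy produces a vector polynomial of degree at most $T$ in $z$. Its outcome functions $f_y$ are therefore nonnegative trigonometric polynomials of degree at most $T$ that sum to $1$. By the Fej\'er--Riesz theorem, $f_y=|h_y|^2$ on $|z|=1$ for polynomials $h_y$ of degree at most $T$. Put $\psi=\sum_yh_yw_y$, with unit vectors $w_y\in\operatorname{ran}M_y$.

The coefficient of $z^T$ in $\|\psi\|^2=1$ gives $\psi_0\perp\psi_T$. Choose a unit vector $v_T\perp\psi_0$ with $\psi_T\in\CC v_T$. Then $(I+(z^{-1}-1)v_Tv_T^\dg)\psi$ is a polynomial of degree at most $T-1$ with unit norm on the circle. Induction gives the form~\eqref{eq:psi}.
\end{proof}

Let $V$ have columns $v_0,\dots,v_T$, and put $X_y=V^\dg M_yV$. Write
\[
X=\sum_yX_y=V^\dg V=I+L+L^\dg,
\]
with $L$ strictly lower triangular. Let $e_0$ be the first basis vector of $\CC^{T+1}$. Applying the factors of~\eqref{eq:psi} one at a time gives $\psi=V\alpha$ with $\alpha=e_0+(z-1)L\alpha$. Thus
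\begin{equation}\label{eq:alpha}
\alpha=\big(I-(z-1)L\big)^{-1}e_0,\qquad f_y=\alpha^\dg X_y\alpha,\qquad u_t:=|L_{t,t-1}|^2=|c^\dg W_{t-1}c|^2 .
\end{equation}
Also $\cR_1=-\sum_{t=1}^T(T+1-t)\log(1+u_t/\eta)$. These formulas express $F=\cL+\kappa\cR_1$ as a function of the Hermitian tuple $(X_y)$. Fix a $\gamma$-stationary point as in Theorem~\ref{thm:rankone}, and let $\cD$ now denote the differential with respect to $(X_y)$.

\subsection{Consequences of stationarity}
\begin{lemma}\label{lem:overlap}
For all $1\le t\le T$, we have $\eta/(u_t+\eta)\le1/(2T)$. In particular, $u_t>0$.
\end{lemma}
\begin{proof}
Write $W_{t-1}c=\sin\vartheta\,c'+\cos\vartheta\,c''$, where $c'$ is $c$ times a phase and $c''\perp c$ is a unit vector. The generator $A=c'c''^\dg-c''c'^\dg$ in layer $t-1$ shifts $\vartheta$ and changes no other term of the penalty. It has operator norm $1$ and $\|A\|_F^2=2$. Along it, each outcome distribution has first and second derivatives of $\ell_1$-norm at most $2$ and $4$. Hence $|\cL'|\le2$ and $|\cL''|\le8$.

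Let $\chi(\vartheta)=-\log(\sin^2\vartheta+\eta)$. Its weight in $F$ is at least $\kappa$, and $\gamma\le1$. Stationarity therefore gives $|\chi'|\le4/\kappa$ and $\chi''\ge-10/\kappa$. Consequently,
\[
\frac{2(1-2u_t)}{u_t+\eta}=\chi'^2-\chi''\le\frac{26}{\kappa^2}.
\]
If $u_t\le1/4$, this gives $u_t+\eta\ge\kappa^2/26=2T\eta$. If $u_t>1/4$, the same bound is immediate.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $Y_y\succeq0$ and $Y=\sum_yY_y$, let $N$ be any matrix, and put $E_y=Y_y-N^\dg X_y-X_yN$. If $\sum_yE_y$ has zero diagonal, then
\[
\cD(E)\ge-6\gamma\tr Y-2\gamma\sqrt{2(T+1)}\,\big(\tfrac12\tr Y+\|N\|_F\big).
\]
\end{lemma}
\begin{proof}
For anti-Hermitian $B=(B_t)$, consider the curve $P_t(\theta)=e^{\theta B_t}P_t$. With $P_{T+1}=I$ and $B_{T+1}=0$, its layers are $W_t(\theta)=P_{t+1}^\dg e^{-\theta B_{t+1}}e^{\theta B_t}P_{t+1}W_t$. By the Baker--Campbell--Hausdorff formula, the curve equals $\exp(\theta A+\frac12\theta^2A'+O(\theta^3))W$, with $\|A\|\le2\|B\|$ and $\|A'\|\le2\|B\|^2$. Along it, stationarity gives
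\begin{equation}\label{eq:frames}
|F'(0)|\le2\gamma\|B\|,\qquad F''(0)\ge-6\gamma\|B\|^2 .
\end{equation}

Fix $y$ and $b\in\CC^{T+1}$. Since $\operatorname{rank}M_y\ge T+2$, there is a unit vector $w\in\operatorname{ran}M_y$ orthogonal to all $v_t$. Take $B_t=\bar b_twv_t^\dg-b_tv_tw^\dg$, so that $\|B\|^2=2\|b\|^2$. With $\Delta_b$ the diagonal part of $bb^\dg$, we get
\[
V(\theta)=V+\theta\,wb^\dg-\tfrac12\theta^2V\Delta_b+O(\theta^3).
\]
Each $X_{y'}$ thus changes by $\theta^2(\delta_{yy'}bb^\dg-\frac12\{\Delta_b,X_{y'}\})+O(\theta^3)$. Apply~\eqref{eq:frames}, and sum over rank-one decompositions of all $Y_y$. With $\Delta$ the diagonal part of $Y$, this yields
\[
\cD\big((Y_y-\tfrac12\{\Delta,X_y\})_y\big)\ge-6\gamma\tr Y .
\]

The remaining part of $E_y$ is $N'^\dg X_y+X_yN'$, where $N'=\Delta/2-N$. This is the change of $X_y$ under the velocity $\dot V=VN'$. The hypothesis on the diagonal says that $\re v_t^\dg\dot v_t=0$. Therefore $B_t=\dot v_tv_t^\dg-v_t\dot v_t^\dg-(v_t^\dg\dot v_t)v_tv_t^\dg$ is anti-Hermitian, with $B_tv_t=\dot v_t$ and $\|B_t\|_F^2\le2\|\dot v_t\|^2$. Since $\|V\|^2\le T+1$, we obtain $\|B\|\le\sqrt{2(T+1)}\,\|N'\|_F$. The first bound in~\eqref{eq:frames} completes the proof.
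\end{proof}

\subsection{Proof of Theorem~\ref{thm:rankone}}
By Lemma~\ref{lem:express}, some QRENN attains $\cL^\star$. We mark its quantities with an asterisk. The matrix with columns $e_0,Le_0,\dots,L^Te_0$ is lower triangular, with diagonal entries $\prod_{s=1}^tL_{s,s-1}$. By Lemma~\ref{lem:overlap} it is invertible. There is therefore a lower triangular $R$ with $RL^je_0=(L^*)^je_0$ for $0\le j\le T$. Since $L^{T+1}=(L^*)^{T+1}=0$, it follows that
\[
RL=L^*R,\qquad Re_0=R^\dg e_0=e_0,\qquad R\alpha=\alpha^* .
\]
Let $G=R^\dg R$, and let $N$ be the lower triangular matrix with real diagonal and $N+N^\dg=G$. Then $Ge_0=e_0$ and $Ne_0=e_0/2$. Define
\[
Y_y=R^\dg X_y^*R,\qquad E_y=Y_y-N^\dg X_y-X_yN .
\]
We have $Y=R^\dg X^*R=G+GL+L^\dg G$. Substituting $G=N+N^\dg$ and $X=I+L+L^\dg$ gives
\[
\sum_yE_y=[N,L]+[N,L]^\dg .
\]
The commutator is strictly lower triangular. So the sum has zero diagonal, and $\dot L=[N,L]$ in the direction $E$. We have $\tr Y\le(T+1)\tr G$ and $\|N\|_F\le\tr G/\sqrt2$, so Lemma~\ref{lem:cone} gives
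\begin{equation}\label{eq:lower}
\cD(E)\ge-10\gamma(T+1)^{3/2}\tr G=-\tfrac\kappa2\tr G .
\end{equation}

We now bound $\cD(E)$ from above. By~\eqref{eq:alpha},
\[
\dot\alpha=\big[N,(I-(z-1)L)^{-1}\big]e_0=N\alpha-\tfrac12\alpha,
\]
and hence
\[
\dot f_y=\alpha^\dg E_y\alpha+2\re\alpha^\dg X_y\dot\alpha=\alpha^\dg Y_y\alpha-f_y=f_y^*-f_y .
\]
Convexity gives $\dot\cL\le\cL^\star-\cL$. For the penalty, $\dot L_{t,t-1}=(N_{tt}-N_{t-1,t-1})L_{t,t-1}$, so $\dot u_t=(G_{tt}-G_{t-1,t-1})u_t$. Summation by parts and $G_{00}=1$ give
\[
\sum_{t=1}^T(T+1-t)(G_{tt}-G_{t-1,t-1})=\tr G-(T+1).
\]
Using Lemma~\ref{lem:overlap} and $G_{tt}\geq0$, we find
\[
\dot\cR_1=T+1-\tr G+\sum_{t=1}^T\frac{(T+1-t)\,\eta}{u_t+\eta}(G_{tt}-G_{t-1,t-1})\le T+1-\tfrac12\tr G .
\]
Thus $\cD(E)\le\cL^\star-\cL+\epsilon-\frac\kappa2\tr G$. Comparing with~\eqref{eq:lower} cancels $\tr G$ and proves the theorem.\qed

\section{Obstructions to Unpenalized Training}\label{app:obstruction}
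\noindent\textbf{Proof of Proposition~\ref{prop:obstruction}.}
For any $\Pi$, the output on an eigenvector with eigenvalue $z$ is a polynomial $\psi(z)=\sum_{j\le T}z^j\psi_j$. The function $f=\psi^\dg M_1\psi$ has Fourier coefficients
\[
\hat f_0=\sum_j\|M_1\psi_j\|^2,\qquad \hat f_T=\psi_0^\dg M_1\psi_T .
\]
Its averages over the even and the odd data are $\hat f_0+2\re\hat f_T$ and $\hat f_0-2\re\hat f_T$. A Hadamard test of $e^{iTH}$ has $f=(1-\re z^T)/2$ and makes no error, so $\cL^\star=0$.

(a) Here $\cL=\frac12+2\re\hat f_T$ and $\psi_T=W_T\Pi\cdots\Pi W_0c$. Haar averaging gives $\EE\|\psi_T\|^2=(\operatorname{rank}\Pi/d)^T$, so $\EE(\cL-\frac12)^2\le4(\operatorname{rank}\Pi/d)^T$. The derivative along $e^{i\theta P}$, for a Pauli matrix $P$, is the difference of the losses at $\theta=\pm\pi/4$. Both shifted points are Haar distributed, which gives the claim.

(b) Now $\cL=\frac13+\frac13(\hat f_0+6\re\hat f_T)$. Take $v_0\in\operatorname{ran}M_0$ and orthonormal $v_1,\dots,v_T\in\operatorname{ran}M_1$. Then $\psi=v_0$ and $\cL=1/3$. Near this point, the matrix with columns $M_1v_1,\dots,M_1v_T$ has least singular value at least $1/2$. Since $\psi'(1)=\sum_{t\ge1}L_{t0}v_t$,
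\[
\tfrac12|L_{10}|\le\|M_1\psi'(1)\|\le\sum_jj\|M_1\psi_j\|\le T^{3/2}\hat f_0^{1/2}.
\]
Also $\|\psi_T\|=\prod_t|L_{t,t-1}|\le|L_{10}||L_{21}|$. Hence $|\hat f_T|\le2T^{3/2}|L_{21}|\hat f_0$. As $L_{21}$ vanishes at the chosen point, $6|\hat f_T|\le\hat f_0$ in a neighborhood, and there $\cL\ge1/3$.\qed

\section{Convergence of Noisy Gradient Descent}\label{app:gd}
\noindent\textbf{Proof of Proposition~\ref{prop:gd}.}
Let $n_{\rm p}=(T+1)d^2$, $\Theta=\sqrt{8\Lambda n_{\rm p}/(\gamma\delta)}$ and $J=\lceil2\log\Theta/(h\gamma)\rceil$. Below, $\poly$ denotes a polynomial in $\Lambda,d,T,1/\gamma,1/\delta$ that does not depend on $r$. We impose finitely many conditions of the form $r\le1/\poly$, the first being $Jr^2\le1$.

Taylor's theorem shows that one step changes $F$ by at most
\begin{equation}\label{eq:descent}
-h\langle\nabla F,\hat g\rangle+\tfrac h2\|\hat g\|^2\le-\tfrac h2\|\nabla F\|^2+r^4/4 .
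\end{equation}
The kick has mean zero, so it raises $F$ by at most $\Lambda r^2/2$ in expectation. Any epoch thus raises $F$ by at most $\Lambda r^2$ in expectation.

We claim that an epoch starting at a point that is not $\gamma$-stationary lowers $F$ by at least $2\Lambda r^2/\delta$ in expectation. Given the claim, let $\nu$ be the probability that the output is not $\gamma$-stationary. Summing over the epochs gives $-\Lambda\le\lceil r^{-2}\rceil\Lambda r^2(1-2\nu/\delta)$, and hence $\nu\le\delta$.

To prove the claim, let $W$ be the starting point, $g=\nabla F_W(0)$ and $\mathsf H=\nabla^2F_W(0)$. Since $\|[x,y]\|\le2\|x\|\|y\|$, the Baker--Campbell--Hausdorff formula gives, for small $x,y$ and with absolute constants,
\begin{equation}\label{eq:bch}
e^ye^x=e^{x+y+O(\|x\|\|y\|)},\qquad \nabla F(e^xW)=\nabla F_W(x)+O\big(\|x\|\,\|\nabla F_W(x)\|\big).
\end{equation}
In particular, the kick changes the gradient by $O(\Lambda r)$. Put $g_0=C\Lambda r/\sqrt\delta$ for a large absolute constant $C$, and require $g_0\le\gamma$.

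If $\|g\|\ge g_0$, the gradient after the kick has norm at least $g_0/2$. The negative term in~\eqref{eq:descent} for the first step is then at least $hg_0^2/8\ge3\Lambda r^2/\delta$ in size, and the claim follows.

Otherwise, the least eigenvalue of $\mathsf H$ is $-\lambda<-\gamma$. Put $\mu=1+h\lambda=\|I-h\mathsf H\|\le3/2$, and let $j$ be the first index with $\mu^j\ge\Theta$. Then $j\le J$ and $\mu^j\le2\Theta$. Write the iterates as $e^{x_i}W$, with $x_0=\xi$, and compare them with
\[
y_0=\xi,\qquad y_{i+1}=y_i-h(g+\mathsf Hy_i).
\]
Let $r'=4\Theta(r+Jhg_0)\le\poly\cdot r$. Then $\|y_i\|\le r'/2$ for $i\le j$. As long as $\|x_i\|\le r'$, Eq.~\eqref{eq:bch} and the bound on the third derivative give $x_{i+1}=x_i-h(g+\mathsf Hx_i)+O(r'^2)$. For small enough $r$, induction yields $\|x_i-y_i\|=O(\Theta Jr'^2)\le r'/2$ for all $i\le j$.

Let $\mathsf q(y)=\langle g,y\rangle+\frac12\langle y,\mathsf Hy\rangle$. The preceding bounds imply $F_W(x_j)-F(W)\le\mathsf q(y_j)+\poly\cdot r^3$. We have $y_j=\bar y_j+(I-h\mathsf H)^j\xi$, where $\bar y_j$ is the $j$th iterate of gradient descent on $\mathsf q$ from $0$. In particular, $\mathsf q(\bar y_j)\le0$. Therefore
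\[
\EE\,\mathsf q(y_j)\le\frac{r^2}{2n_{\rm p}}\tr\big[\mathsf H(I-h\mathsf H)^{2j}\big]\le\frac{r^2}{2n_{\rm p}}\big(n_{\rm p}\Lambda-\gamma\Theta^2\big)=\frac{\Lambda r^2}{2}-\frac{4\Lambda r^2}{\delta}.
\]
By~\eqref{eq:descent}, the remaining steps add at most $r^2/4$. Requiring $\poly\cdot r\le1$ proves the claim.\qed

\section{Proofs for the Applications}\label{app:apps}
\paragraph{Smoothness and measurement cost.}
At an anti-Hermitian point, Duhamel's formula bounds each derivative of the matrix exponential by the product of the operator norms of the directions. Since $\sum_t\|A_t\|\le\sqrt{T+1}\,\|A\|$, the $j$th derivative of any state in the circuit has trace norm at most $(2\sqrt{T+1})^j$. The first three derivatives of $\log\det(I+\rho/\eta)$ with respect to $\rho$, in trace norm, are $O(\eta^{-3})$, and likewise for $\log(1+u/\eta)$. Proposition~\ref{prop:gd} therefore applies to each objective below with $\Lambda=\poly(d,T,1/\eta)$.

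Each Pauli derivative of $p_y(x_q)$ is the difference of two outcome probabilities at shifted layers. By the chain rule and Hoeffding's inequality, polynomially many runs estimate $\nabla\cL$ to accuracy $r^2$ at every step, except with total probability $\delta/2$. The gradient of the penalty is computed classically from matrices of polynomial size. Apply Proposition~\ref{prop:gd}, with $\delta/2$, to the process in which any inaccurate estimate is replaced by the exact gradient. The actual process differs from this one with probability at most $\delta/2$. It remains to check the hypotheses of the landscape theorems.

\paragraph{Proof of Corollary~\ref{cor:ham}.}
Part (b) follows from Theorem~\ref{thm:rankone}. For (a), let $\cE_t$ have orthonormal basis $\{|u\rangle:u\in\cW_t\}$, and define
\[
\phi_{\rm in}=c\ox|1\rangle,\qquad O_t=\sum_{u\in\cW_{t-1}}\Big(\Pi\ox|g_tu\rangle\langle u|+(I-\Pi)\ox|u\rangle\langle u|\Big).
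\]
These are isometries that do not depend on the training set. If $\phi_T=\sum_u\phi_{T,u}\ox|u\rangle$, induction on the slots shows that the physical circuit acts on the probe as $\sum_u\phi_{T,u}\ox\pi_x(u)$. Hence
\[
p_y(x)=\tr\big[\rho_T(M_y\ox\Xi_x)\big],\qquad \langle u|\Xi_x|u'\rangle=\tr\big[\varrho_x\pi_x(u^{-1}u')\big].
\]
This identity holds for any memory size, and so for every strategy after purification. Any final outcome can be written into the interface, because all $M_y\ne0$. We have thus described the QRENN as a recurrent circuit with the same $\cL^\star$.

To check reachability at time $t$, choose $u\in\cW_t$ uniformly at random and write it as an ordered subproduct of $g_t\cdots g_1$. Produce $|u\rangle$ by preparing the interface in the range of $\Pi$ or of $I-\Pi$ before each slot. Then replace the interface by the maximally mixed state. This strategy has $\rho_t=I/(a|\cW_t|)$, so we may take $\sigma=1/(aD)$. Since $\dim\cM=d/a>(T+1)(aD)^2$, Theorem~\ref{thm:general} applies.

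For the statement on test error, note that $\|\rho_T\|_F\le1$ and $\|M_y\ox\Xi_x\|_F\le D\sqrt a$. The empirical mean of $M_{y_q}\ox\Xi_{x_q}$ is therefore within $D\sqrt{a/Q}$ of its expectation, in expected Frobenius norm. This bounds the difference between training and test error for all strategies at once. Apply it to the output and to the best strategy, and bound the loss by $1$ when training fails.\qed

\paragraph{Proof of Corollary~\ref{cor:query}.}
Take $\cE_t=\CC^{2^n}\ox\CC^Q$ and $O_t=\sum_qO_t(x_q)\ox|q\rangle\langle q|$. Let $\phi_{\rm in}$ be the uniform superposition over $q$ of the state~\eqref{eq:dither} tensored with $|q\rangle$. Then $p_y(x_q)=Q\tr[\rho_T(M_y\ox I\ox|q\rangle\langle q|)]$. The marginal of $\phi_{\rm in}$ on the environment is at least $(\beta/D)I$.

Consider the strategy that resets the interface to the maximally mixed state at every layer. Because each $O_t$ is unitary, its action on the environment is a unital channel, which preserves this lower bound. The circuit is therefore $\beta/(aD)$-reachable.

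Suppose first that $\cL$ is admissible. Take $\beta=(\epsilon/8)^2$ and apply Theorem~\ref{thm:general} with accuracy $\epsilon/2$. For each sample, the perturbed and unperturbed inputs differ by $2\sqrt\beta=\epsilon/4$ in trace norm. The loss of any strategy thus changes by at most $\epsilon/4$ between the two inputs. Applying this to the output and to an optimal strategy proves the claim.

For the worst-case error, put $\lambda=\epsilon/(2\log(2Q))$ and use
\[
\ell_\lambda(p)=\lambda\log\Big(\frac1Q\sum_qe^{(1-p_{y_q}(x_q))/\lambda}\Big).
\]
This function is convex and takes values in $[0,1]$. It lies below the worst-case error by at most $\epsilon/2$, and its first three derivatives are $O(\lambda^{-2})$. Hence $c_0\lambda^2\ell_\lambda$ is admissible for an absolute constant $c_0>0$. Training it to accuracy $c_0\lambda^2\epsilon/2$ gives a worst-case error within $\epsilon$ of the optimum.\qed

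\end{document}
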